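# The Virtue of Complexity in an Arbitrary Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the virtue of complexity for panel ridge regression without restricting the covariance of signals across assets. With sufficiently mixed signals, any model with positive out-of-sample $R^2$ is beaten in both $R^2$ and Sharpe ratio by every larger model, suitably shrunk. The optimal $R^2$ grows more than proportionally with model size, so it is never concave, contrary to an earlier claim. When shrinkage is tuned for the Sharpe ratio alone, a larger model can do worse. It always keeps more than four fifths of the Sharpe ratio, and this constant is sharp. Explicit spectral conditions rule out any decline. With rotationally invariant signals, where omitted and observed signals are correlated, both criteria increase strictly in every cross-section.

Keywords: Ridge regression, random matrix theory, model complexity, Sharpe ratio, panel data
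JEL: C33, C58, G11, G12

## 1 Introduction

Return prediction models often have as many parameters as observations. Kelly, Malamud, and Zhou (2024) give a rationale for this practice in the case of one asset: with optimal ridge shrinkage, out-of-sample performance improves with the fraction $q$ of signals in the model.

Didisheim, Ke, Kelly, and Malamud (2022, henceforth DKKM) study a panel of $N$ assets, where performance also depends on the covariance matrix $\Sigma$ of signals across assets. Their Theorem 5 states that the optimally tuned $R^2$ and Sharpe ratio are strictly increasing and concave in $q$. It has three hypotheses: signals are sufficiently mixed, observed and omitted signals are nearly uncorrelated, and the Herfindahl index of the eigenvalues of $\Sigma$ is sufficiently small. Their argument treats these eigenvalues as nearly equal. They leave general $\Sigma$ open and study it by simulation.

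The difficulty is that omitted signals act as noise with covariance proportional to $\Sigma$. For general $\Sigma$, ridge regression therefore weights observations inefficiently. The optimal penalty has no closed form, and the two performance criteria can call for different penalties.

We obtain three results, each valid for every positive definite $\Sigma$.

First, we remove the Herfindahl hypothesis. Enlarging a model with positive $R^2$ by a factor $\lambda$ multiplies its $R^2$ by more than $\lambda$ and raises its Sharpe ratio, both at the same new penalty (Theorem 1). It follows that the concavity assertion in DKKM is incorrect, even for $\Sigma=I$.

Second, we find the exact worst case for an investor who tunes only the Sharpe ratio. Her Sharpe ratio is strictly increasing under mild conditions, for example when the effective rank of $\Sigma$ is at least $N/2$ (Theorem 2). In general it can fall by any proportion below 20%, and never by 20% or more (Theorem 3).

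Third, for rotationally invariant signals, both criteria increase strictly although all three hypotheses of DKKM may fail (Theorem 4).

Our work belongs to the literature on monotonicity of tuned ridge regression. With independent observations, Nakkiran et al. (2021) prove that more features reduce risk in an isotropic model. Simon et al. (2024) prove this for the risk formula of general random feature models, and Patil and Du (2023) prove monotonicity in the sample size. From the last two papers we borrow the idea of holding an effective penalty fixed while the size of the problem changes. Our main new tool is a relaxation of the tuning problem (Lemma 4), which compares models without locating an optimal penalty.

The limiting formulas we start from are not our contribution. Versions appear in DKKM and, for correlated Gaussian samples, in Atanasov, Zavatone-Veth, and Pehlevan (2024). We include a proof for completeness. Later work on the virtue of complexity treats factor pricing models (Didisheim et al., 2024), deterministic coefficients (Kelly and Malamud, 2025), and consistent estimation in Hilbert space (Dörsek, 2026). To our knowledge, none of it settles the panel problem for general $\Sigma$.

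Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Environment

### 2.1 The Data Generating Process

We work in the setting of DKKM. The number of assets $N$ is fixed, the training panel has $n=NT$ observations, and $P/n\to c\in(0,\infty)$ as $T\to\infty$.

**Assumption 1** *Returns and signals satisfy*
$$R_{t+1}=S_t\beta+\varepsilon_{t+1},\qquad S_t=\Sigma^{1/2}X_t\Psi^{1/2},$$
*with $\Sigma\in\mathbb R^{N\times N}$ and $\Psi\in\mathbb R^{P\times P}$ positive definite. The $X_t$ are i.i.d. and have independent entries with mean zero, variance one, and uniformly bounded fourth moments. The $\varepsilon_t$ are i.i.d. with mean zero, covariance $I$, and finite fourth moments. The coordinates of $\beta$ are independent with mean zero, variance $b_*/P>0$, and fourth moments $O(P^{-2})$. Finally, $X,\varepsilon,\beta,\Psi$ are independent.*

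**Assumption 2** *The norm of $\Psi$ is uniformly bounded, and its eigenvalue distribution converges to a non-random probability measure $\mu$ on $(0,\infty)$.*

We write
$$h=\frac{\operatorname{tr}\Sigma^2}{(\operatorname{tr}\Sigma)^2},\qquad \sigma_0=\frac{\operatorname{tr}\Sigma}{\operatorname{tr}\Sigma^2},\qquad r_0=b_*\!\int x\,d\mu,\qquad \rho=\frac{b_*}{c}.$$
Thus $h$ is the Herfindahl index and $1/h$ is the effective rank of $\Sigma$.

### 2.2 Mis-specified Models

The investor observes the first $P_1$ columns $S_t^{(1)}$ of $S_t$, where $P_1/P\to q\in(0,1]$. We partition $\Psi$ into blocks $\Psi_{i,j}$ accordingly and consider two designs. The first is that of DKKM's theorem.

**Mixed signals.** For every $q$, the eigenvalue distribution of $\Psi_{1,1}$ converges to $\mu$, and $\operatorname{tr}(\Psi_{1,2}\Psi_{2,1})=o(P)$.

**Rotationally invariant signals.** $\Psi=O\Lambda O^\top$, with $\Lambda$ deterministic and $O$ a uniformly random orthogonal matrix.

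For a penalty $z>0$, the ridge estimator is
$$\hat\beta=\Big(zI+\frac1n\sum_tS_t^{(1)\top}S_t^{(1)}\Big)^{-1}\frac1n\sum_tS_t^{(1)\top}R_{t+1}.$$
In a fresh period, $\pi=S^{(1)}\hat\beta$ is both the forecast and the portfolio. With expectations over that period only, and limits in probability, define
$$R^2(z;q)=1-\lim\frac{E\|R-\pi\|^2}{E\|R\|^2},\qquad SR(z;q)=\lim\frac{E[\pi^\top R]}{\sqrt{\operatorname{Var}(\pi^\top R)}}.$$
Optimally tuned performance is $R_*^2(q)=\sup_{z>0}R^2(z;q)$ and $SR_*(q)=\sup_{z>0}SR(z;q)$.

## 3 Theoretical Properties of Tuned Ridge Portfolios

### 3.1 Out-of-Sample Performance

Let $\langle\cdot\rangle$ denote the average over the eigenvalues $s$ of $\Sigma$. For $\xi\ge0$, put $\omega=s/(1+\xi s)$ and
$$a(\xi)=\langle\omega\rangle,\qquad D(\xi)=\xi a(\xi),\qquad \eta(\xi)=\frac{\langle\omega\rangle^2}{\langle\omega^2\rangle},\qquad \sigma(\xi)=\frac{\langle\omega^2/s\rangle}{\langle\omega^2\rangle}.$$
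One can read $\eta$ as the fraction of the panel that is effectively used, and $\sigma$ as its noise level.

Next, let $\Gamma$ consist of the first $P_1$ columns of $I_P$. Put $K=\Psi^{1/2}\Gamma\Gamma^\top\Psi^{1/2}$ and $U=K(K+\kappa I)^{-1}$. Define four functions of $\kappa>0$ by
$$(d,\;p,\;e,\;w)=\lim\frac1n\big(\operatorname{tr}U,\ \operatorname{tr}U^2,\ \rho\operatorname{tr}U\Psi,\ \rho\operatorname{tr}U^2\Psi\big).$$

**Proposition 1** *These limits exist in both designs. For mixed signals, with $u=x/(x+\kappa)$,*
$$(d,\;p,\;e,\;w)=cq\int\big(u,\ u^2,\ \rho xu,\ \rho xu^2\big)\,d\mu. \tag{1}$$
*In both designs, penalties $z>0$ correspond one-to-one to positive pairs $(\kappa,\xi)$ with $d(\kappa)=D(\xi)$, through $z=\kappa a(\xi)$. Put*
$$\tau=\frac{\sigma+r_0-2e+w}{\eta-p}, \tag{2}$$
$$\ell=w+\tau p,\qquad g=2e-\ell,\qquad J=e^2/\ell. \tag{3}$$
*Then the expected return $E[\pi^\top R]$ converges to $e\operatorname{tr}\Sigma$, the leverage $E\|\pi\|^2$ converges to $\ell\operatorname{tr}\Sigma$, and*
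$$R^2(z;q)=\frac{g\operatorname{tr}\Sigma}{N+r_0\operatorname{tr}\Sigma},\qquad SR(z;q)=\left(\frac1h\cdot\frac{J}{J+r_0+\sigma_0}\right)^{1/2}. \tag{4}$$

### 3.2 The Virtue of Complexity

**Theorem 1 (Virtue of Complexity for Every $\Sigma$)** *Suppose signals are mixed, and let $0<q<\tilde q\le1$. For every $z$ with $R^2(z;q)>0$, there is a $\tilde z>0$ such that*
$$R^2(\tilde z;\tilde q)>\frac{\tilde q}{q}\,R^2(z;q)\qquad\text{and}\qquad SR(\tilde z;\tilde q)>SR(z;q).$$
*Moreover, $R_*^2(q)/q$ is positive and strictly increasing on $(0,1]$.*

A new signal contributes its own forecast. It also removes some of the noise against which all other coefficients are estimated, and this makes the gain more than proportional.

**Corollary 1** *With mixed signals, $R_*^2$ is never concave on $(0,1]$. If $\Sigma=I$, $\Psi=I$, and $c=1$, then*
$$R_*^2(q)=\frac{b_*+\frac12-\sqrt{(b_*+\frac12)^2-qb_*^2}}{1+b_*},$$
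*which is strictly convex. In this example $SR_*$ also fails to be concave when $b_*$ is large.*

### 3.3 Tuning for the Sharpe Ratio

Theorem 1 leaves one case open: the penalty that is best for the Sharpe ratio may produce a negative $R^2$. The next two theorems cover it.

**Theorem 2** *Suppose signals are mixed. Then $SR_*$ is strictly increasing under any one of the following conditions:*

*(a) $(Nh-2)\,r_0<\sigma_0$, as is always the case when $h\le2/N$;*

*(b) $\log x$ has a log-concave density under $\mu$;*

*(c) $\mu$ is supported in an interval $[x_-,x_+]$ with $x_+/x_-\le17+12\sqrt2\approx34$.*

Condition (a) allows every $\mu$ and includes DKKM's case of nearly equal eigenvalues, where $Nh\approx1$. Conditions (b) and (c) allow every $\Sigma$. They cover the power-law and flat spectra that DKKM simulate.

**Theorem 3 (The Four-Fifths Bound)** *Suppose signals are mixed. For all $\Sigma,\mu,b_*,c$ and $0<q<\tilde q\le1$,*
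$$SR_*(\tilde q)>\tfrac45\,SR_*(q).$$
*No larger constant is valid, even if $h$ is required to be arbitrarily small.*

A small Herfindahl index alone therefore does not guarantee a monotone Sharpe ratio. The examples that approach $4/5$ are extreme: the eigenvalues of $\Sigma$ span many orders of magnitude, and most signals are very weak.

### 3.4 Correlated Omitted Signals

Under rotational invariance, the spectrum of $\Psi_{1,1}$ generally varies with $q$, and $\operatorname{tr}(\Psi_{1,2}\Psi_{2,1})$ is generally of order $P$.

**Theorem 4** *Suppose signals are rotationally invariant, and let $0<q<\tilde q\le1$. There is a $\vartheta<1$ with the following property. For every penalty at $q$, some penalty at $\tilde q$ gives the same limiting expected return with at most $\vartheta$ times the leverage. Both $R_*^2$ and $SR_*$ are strictly increasing, for every $\Sigma$ and $\mu$.*

## 4 Conclusion

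In both designs, the optimally tuned $R^2$ increases with model size whatever the covariance of signals across assets. The optimally tuned Sharpe ratio always increases with rotationally invariant signals. With mixed signals it can decline, but only outside the conditions of Theorem 2, and by less than one fifth. Our results do not cover arbitrary $\Psi$ with an arbitrary ordering of the signals, which remains open.

## A Proof of Proposition 1

Stack the matrices $Z_t=\Sigma^{1/2}X_t$ into $Z\in\mathbb R^{n\times P}$, and put $W=Z^\top Z/n$. Write $M\simeq\bar M$ if $n^{-1}\operatorname{tr}\Theta(M-\bar M)\to0$ in probability for all deterministic $\Theta$ of bounded norm. Note that $D$ increases from $0$ to $1$ and $a$ decreases to $0$. Also $D<\eta\le1$, by $\xi\omega<1$ and Jensen's inequality.

**Lemma 1** *Let $A\succeq\delta I$ be deterministic, with $\delta>0$ fixed. Let $\xi_n$ solve $\xi=n^{-1}\operatorname{tr}(a(\xi)I+A)^{-1}$. Put $G=(W+A)^{-1}$ and $\bar G=(a(\xi_n)I+A)^{-1}$. Then, with $\omega$ evaluated at $\xi_n$,*
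$$G\simeq\bar G,\qquad G^2\simeq\frac{\bar G^2}{1-\langle\omega^2\rangle\,n^{-1}\operatorname{tr}\bar G^2}.$$

**Proof.** We use the standard leave-one-out argument. Let $G_t$ be $G$ with period $t$ removed. The difference $G-G_t$ has rank at most $N$ and bounded norm. By the Efron–Stein inequality, $n^{-1}\operatorname{tr}\Theta G$ has variance $O(1/n)$.

For bounded $C$ independent of $X_t$, the fourth moment condition gives $n^{-1}(Z_tCZ_t^\top-\Sigma\operatorname{tr}C)\to0$ in $L^2$. Woodbury's identity gives $Z_tG=(I+Z_tG_tZ_t^\top/n)^{-1}Z_tG_t$. Put $\bar\xi=n^{-1}E\operatorname{tr}G$. For bounded deterministic $C$,
$$\frac1nE\operatorname{tr}WGC=\frac1{n^2}\sum_tE\operatorname{tr}\big[(I+Z_tG_tZ_t^\top/n)^{-1}Z_tG_tCZ_t^\top\big]=\frac{a(\bar\xi)}nE\operatorname{tr}GC+o(1).$$
Let $G_0=(a(\bar\xi)I+A)^{-1}$. Since $G_0-G=G_0(W-a(\bar\xi)I)G$, the choice $C=\Theta G_0$ yields $G\simeq G_0$.

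Taking $\Theta=I$ shows that the function $D(\xi)-n^{-1}\operatorname{tr}[a(\xi)(a(\xi)I+A)^{-1}]$ is $o(1)$ at $\bar\xi$. It vanishes at $\xi_n$, and its derivative is at least $D'(\xi)>0$. Both points are bounded, so $\bar\xi-\xi_n\to0$. Hence $G\simeq\bar G$.

Now replace $A$ by $A+yI$. Both $G$ and $\bar G$ have uniformly bounded second derivatives near $y=0$, the latter by the implicit function theorem. So we may differentiate $G\simeq\bar G$ to get $G^2\simeq(1+\dot a)\bar G^2$. Here $\dot a=-\langle\omega^2\rangle\dot\xi_n$ and $\dot\xi_n=-(1+\dot a)n^{-1}\operatorname{tr}\bar G^2$. Solving for $\dot a$ finishes the proof. □

**The four limits.** We have $U=\Psi^{1/2}\Gamma(\Psi_{1,1}+\kappa I)^{-1}\Gamma^\top\Psi^{1/2}$. Therefore
$$\operatorname{tr}U=\operatorname{tr}\big[(\Psi_{1,1}+\kappa I)^{-1}\Psi_{1,1}\big],\qquad \operatorname{tr}U\Psi=\operatorname{tr}\big[(\Psi_{1,1}+\kappa I)^{-1}(\Psi_{1,1}^2+\Psi_{1,2}\Psi_{2,1})\big].$$
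This gives $d$ and $e$ for mixed signals. Lemma 5 below, whose proof uses only Lemma 1 from this paper, gives them in the other design. Both traces are convex in $\kappa$, so their derivatives converge too. Since $U^2=U+\kappa\partial_\kappa U$,
$$p=d+\kappa\partial_\kappa d,\qquad w=e+\kappa\partial_\kappa e. \tag{5}$$
This proves (1). For each $z$, the equation $D(\xi)=d(z/a(\xi))$ has a unique root, since its left side increases from zero and its right side decreases to zero.

**Return and leverage.** Condition on $\Psi$. Let $\theta=\Psi^{1/2}\beta$ and $\hat\theta=\Psi^{1/2}\Gamma\hat\beta$. With training returns stacked in $Y=Z\theta+\varepsilon$,
$$\hat\theta=KZ^\top(zI+ZKZ^\top/n)^{-1}Y/n.$$
A matrix with $O(n)$ rows and columns and independent centered entries of bounded fourth moment has expected norm $O(\sqrt n)$ (Latała, 2005). So replacing $K$ by $K+\epsilon I$ changes $\hat\theta$ by $\epsilon\,O_P(1)$.

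Convergence of the Stieltjes transforms above implies weak convergence of the spectral measure of $K$, both unweighted and weighted by $\Psi$. Thus the four limits exist for $K+\epsilon I$ and are continuous at $\epsilon=0$. We may therefore assume $K\succeq\epsilon I$.

Apply Lemma 1 with $A=zK^{-1}$. At $\kappa=z/a(\xi_n)$ we have $\bar G=U/a$ and $\bar GA=I-U$. Hence $\xi_n\to\xi$ and $G^2\simeq\eta\bar G^2/(\eta-p)$. Moreover,
$$\theta-\hat\theta=GA\theta-GZ^\top\varepsilon/n.$$
Given $Z$, the quadratic and bilinear forms in $\beta$ and $\varepsilon$ that arise from this expression have variance $O(1/n)$. It follows that $\|\theta\|^2\to r_0$, $\theta^\top\hat\theta\to e$, and
$$\begin{aligned}\|\theta-\hat\theta\|^2&=\frac{b_*}P\operatorname{tr}(\Psi AG^2A)+\frac1n\operatorname{tr}(G-AG^2)+o_P(1)\\&\to\frac{\eta(r_0-2e+w)}{\eta-p}+\frac1a\Big(d-\frac{\eta(d-p)}{\eta-p}\Big).\end{aligned}$$
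The identity $1/s=1/\omega-\xi$ gives $\sigma=(\eta-D)/a$. So the limit equals $r_0-2e+w+\tau p$, and $\|\hat\theta\|^2\to\ell$.

In a fresh period, $E[\pi^\top R]=\theta^\top\hat\theta\operatorname{tr}\Sigma$, $E\|\pi\|^2=\|\hat\theta\|^2\operatorname{tr}\Sigma$, and $E\|R\|^2=N+\|\theta\|^2\operatorname{tr}\Sigma$. The variance formula for a quadratic form in independent variables gives
$$\operatorname{Var}(\pi^\top R)=\big(\|\theta\|^2\|\hat\theta\|^2+(\theta^\top\hat\theta)^2\big)\operatorname{tr}\Sigma^2+\|\hat\theta\|^2\operatorname{tr}\Sigma+O\big(\|\hat\theta\|^2\max_j\theta_j^2\big).$$
The last term vanishes because $E\sum_j\theta_j^4=O(1/P)$. This proves (4). □

## B A Relaxation of the Tuning Problem

Signals are mixed in Appendices B–E. Define $F(\xi,r)=(\sigma(\xi)+r)/\eta(\xi)$, so that (2) reads $\tau=F(\xi,r_0-g)$.

**Lemma 2** *The function $\sigma$ is nondecreasing, with $\sigma(0)=\sigma_0$. For $r>0$, the function $F(\cdot,r)$ is nonincreasing on $[0,r]$. Moreover,*
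$$F(0,r)=\frac1{\langle s\rangle}+Nhr,\qquad F(\xi,r)\ge\frac1{a(r)}\ge\frac1{\langle s\rangle}+r\quad\text{for all }\xi\ge0.$$

**Proof.** Put $\omega_j=\langle\omega^j\rangle$, so that $\partial_\xi\omega_j=-j\omega_{j+1}$. We have $\sigma=\omega_1/\omega_2-\xi$ and $F=1/\omega_1+(r-\xi)\omega_2/\omega_1^2$. Hence
$$\sigma'=\frac{2(\omega_1\omega_3-\omega_2^2)}{\omega_2^2},\qquad \partial_\xi F=\frac{2(\xi-r)(\omega_1\omega_3-\omega_2^2)}{\omega_1^3}.$$
By Cauchy–Schwarz, $\omega_1\omega_3\ge\omega_2^2$. So $\sigma'\ge0$, and $F$ is minimized at $\xi=r$, where it equals $1/a(r)$. The last inequality is Jensen's. □

Put $m=qr_0$. Formula (1), the identity $x(1-u)=\kappa u$, and Cauchy–Schwarz give
$$m-e=\rho\kappa d,\qquad e-w=\rho\kappa p,\qquad 2e-w\le m,\qquad e^2\le mw. \tag{6}$$
We now regard $g$ and $J$ in (3) as functions of two free variables $(\kappa,\tau)$.

**Lemma 3** *For fixed $\tau$, both $g$ and $J$ are nondecreasing in $\kappa$ up to $\tau/\rho$ and nonincreasing afterwards. At $\kappa=\tau/\rho$, we have $g=J>0$. Also, $e^2/p$ is nondecreasing in $\kappa$.*

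**Proof.** Since $\kappa\partial_\kappa u=-u(1-u)$,
$$\kappa\partial_\kappa g=2(\tau-\rho\kappa)\,cq\!\int u^2(1-u)\,d\mu,\qquad \kappa\partial_\kappa\log J=2(E_1u-E_2u). \tag{7}$$
Here $E_1$ and $E_2$ refer to the probability laws proportional to $xu\,d\mu$ and $(\rho x+\tau)u^2d\mu$. Their likelihood ratio is proportional to $(x+\kappa)/(\rho x+\tau)$, whose slope in $x$ has the sign of $\tau-\rho\kappa$. Since $u$ increases in $x$, Chebyshev's covariance inequality gives the first claim. At $\kappa=\tau/\rho$, (6) gives $\ell=e$, so $g=J=e$. Finally, $e^2/p=\lim_{\tau\to\infty}\tau J$. □

Call a positive triple $(\kappa,\xi,\tau)$ **admissible at $q$** if
$$d(\kappa)\ge D(\xi)\qquad\text{and}\qquad \tau\ge F\big(\xi,\,r_0-g(\kappa,\tau)\big). \tag{8}$$
Actual penalties are the triples with equality in both places.

**Lemma 4** *For every triple admissible at $q$, some penalty $z>0$ achieves both $g\ge g(\kappa,\tau)$ and $J\ge J(\kappa,\tau)$.*

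**Proof.** If $\rho\kappa<\tau$, raise $\kappa$ until $d(\kappa)=D(\xi)$ or $\rho\kappa=\tau$. By Lemma 3, neither $g$ nor $J$ falls, and the triple stays admissible.

Suppose that $d(\kappa)>D(\xi)$ still holds, so that $\rho\kappa\ge\tau$. By (6),
$$r:=r_0-g=(r_0-m)+\rho\kappa(d-p)+\tau p\ge\tau d.$$
By (8) and Lemma 2, $\tau\ge1/a(r)$. Hence $d\le ra(r)=D(r)$. We can therefore raise $\xi$ to a value at most $r$ at which $D(\xi)=d$. By Lemma 2 this does not increase $F$.

Now $(\kappa,\xi)$ corresponds to a penalty. The second inequality in (8) says that $\tau(\eta-p)\ge\sigma+r_0-2e+w$, so $\tau$ is at least the value (2). Lowering $\tau$ to that value can only raise $g$ and $J$. □

From here on, $\lambda=\tilde q/q$, and a tilde marks a function evaluated at model size $\tilde q$. At fixed $(\kappa,\tau)$, each of $d,p,e,w,m,g,J$ is multiplied by $\lambda$. We write $g_*(q)$ and $J_*(q)$ for the suprema over penalties, and $V=\sigma(\xi)+r_0$. A triple that is admissible at $q$ with $g\ge0$ remains admissible at $\tilde q$. Therefore
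$$J_*(\tilde q)\ge\lambda J(\kappa,\tau)\quad\text{for every triple admissible at $q$ with }g\ge0. \tag{9}$$

## C Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $(\kappa,\xi,\tau)$ be the triple of $z$, with $g>0$. Put
$$\tilde\tau=F(\xi,r_0-\lambda g)=\tau-(\lambda-1)g/\eta.$$
This is positive because $\lambda g<\tilde m\le r_0$. Since $\eta\le1$,
$$\tilde g(\kappa,\tilde\tau)\ge\lambda g\,\big(1+(\lambda-1)p\big),\qquad \tilde J(\kappa,\tilde\tau)>\lambda J.$$
In particular, $(\kappa,\xi,\tilde\tau)$ is admissible at $\tilde q$. Lemma 4 and (4) give the first assertion.

As $z\to\infty$, $e$ has order $1/\kappa$ and $\ell=O(\kappa^{-2})$, so $g_*(q)>0$. If $g>0$, Cauchy–Schwarz gives $g^2\le4e^2\le Cp$, with $C=4\rho^2c\int x^2d\mu$. Taking suprema,
$$g_*(\tilde q)\ge\lambda g_*(q)\big(1+(\lambda-1)g_*(q)^2/C\big)>\lambda g_*(q).\qquad\square$$

**Proof of Corollary 1.** If $f$ is nonnegative and concave on $(0,1]$, then $f(q)/q$ is nonincreasing. Theorem 1 rules this out for $R_*^2$.

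In the example, $\eta=\sigma=1$, so every penalty has $\tau=1+b_*-g$. By Lemma 3, both $g$ and $J$ are at most $qb_*^2/(1+2b_*-g)$. Since $g<b_*$, both are at most the smaller root $g_0$ of $g(1+2b_*-g)=qb_*^2$. For $\tau=1+b_*-g_0$ and small $\xi$, the triple $(\tau/\rho,\xi,\tau)$ is admissible and has $g=J=g_0$. Hence $g_*=J_*=g_0$, which gives the formula.

As $b_*\to\infty$, $SR_*(q)\to\sqrt{Ny/(1+y)}$ with $y=1-\sqrt{1-q}$. This limit has slope $+\infty$ at $q=1$, so it is not concave. Pointwise limits preserve concavity, and the last claim follows. □

## D Proof of Theorem 2

Fix a penalty at $q$, with triple $(\kappa,\xi,\tau)$. If $g\ge0$, then (9) gives $J_*(\tilde q)\ge\lambda J$. So assume $g<0$. Then $(\tau-\rho\kappa)p=\ell-e>0$.

### D.1 Conditions (b) and (c)

We first show that $p/d$ is nonincreasing in $\kappa$.

Under (b), $d$ is a convolution of two log-concave functions in the variable $\log\kappa$. Such a convolution is log-concave (Prékopa, 1973). By (5), its logarithmic derivative is $p/d-1$, which is therefore nonincreasing.

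Under (c), let $A$ and $B$ be the means of $x/\kappa$ and $\kappa/x$ under the law proportional to $u^2(1-u)\,d\mu$. The derivative of $p/d$ is nonpositive exactly when
$$\int u^2d\mu\int u(1-u)\,d\mu\le2\int u\,d\mu\int u^2(1-u)\,d\mu.$$
This reads $(1+A)(1+B)\le2(2+A+B)$, or $AB\le3+A+B$. It holds whenever $AB\le9$, since $A+B\ge2\sqrt{AB}$. Kantorovich's inequality gives $AB\le(x_++x_-)^2/(4x_+x_-)\le9$.

Next, $(2e-w)/d$ is nondecreasing in $\kappa$. Indeed, it is the mean of $\rho(x+\kappa u)$ under the law proportional to $u\,d\mu$. This function increases in both $x$ and $\kappa$, and the law increases with $\kappa$ in the likelihood ratio order.

Choose $\kappa_1>\kappa$ with $\tilde d(\kappa_1)=d(\kappa)$. The two facts just proved give $\tilde g(\kappa_1,\tau)\ge g$. Also $\tilde g(\tau/\rho,\tau)>0>g$. Hence $(\min\{\kappa_1,\tau/\rho\},\xi,\tau)$ is admissible at $\tilde q$. Lemmas 3 and 4 give $J_*(\tilde q)\ge\lambda J$. Thus $J_*(\tilde q)\ge\lambda J_*(q)$.

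### D.2 Condition (a)

We find $\delta\in(0,1)$ and $\lambda_0>1$, independent of $z$ and $q$, such that $J_*(\lambda q)\ge\lambda^\delta J$ whenever $1\le\lambda\le\min\{\lambda_0,1/q\}$. Taking suprema and iterating then proves the claim. Note that $J<e^2/w\le r_0$.

Suppose first that $\tau\ge F(0,r_0-J)$. By Lemma 3, $g(\tau/\rho,\tau)=J(\tau/\rho,\tau)\ge J$. By Lemma 2, the triple $(\tau/\rho,\xi_1,\tau)$ is admissible at $q$ for small $\xi_1$. So (9) gives $J_*(\lambda q)\ge\lambda J$.

Now suppose that $\tau<F(0,r_0-J)$. In particular, $\tau\le\tau_0:=F(0,r_0)$. Lemma 2 gives $r_0-g<Nh(r_0-J)$. With $\epsilon_0=\sigma_0-(Nh-2)_+r_0>0$, it follows that
$$V+g-2J\ge\epsilon_0.$$
Put $t=p/\eta\in(0,1)$, $\alpha=w/e\in(0,1)$, and $y=e/\ell<1/2$. Equations (2) and (3) give
$$(1-t)\ell=w+t(V-2e). \tag{10}$$
If $x_+$ bounds the support of $\mu$, then $t/\ell\ge1/(\rho x_++\tau_0)$. Multiply the previous inequality by $t/\ell$ and use (10) to obtain
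$$1-\alpha y-2t(1-y)^2\ge\epsilon_1:=\frac{\epsilon_0}{\rho x_++\tau_0}. \tag{11}$$

At size $\lambda q$, consider the triple $(\lambda\kappa,\xi,\tau_\lambda)$, with $\tau_\lambda$ given by the right side of (2). Since $\lambda d(\lambda\kappa)\ge d(\kappa)$, it is admissible as long as the denominator in (2) is positive. Let $J_\lambda$ be its value of $J$, and let a dot denote the derivative in $\log\lambda$ at $\lambda=1$. Then $(\eta-p)\dot\tau=-(g+\kappa\partial_\kappa g)$.

Since $cq\int u^2(1-u)^{-1}d\mu=e/(\rho\kappa)$, Cauchy–Schwarz and (6) give
$$cq\int u^2(1-u)\,d\mu\ge\rho\kappa p^2/e=p(1-\alpha).$$
By (7), $\kappa\partial_\kappa g\ge2(1-\alpha)(\ell-e)$. Lemma 3 gives $\partial_\kappa J\ge0$, so
$$\frac{\dot J}J\ge1-\frac{p\dot\tau}\ell\ge\frac{1-2t\alpha(1-y)}{1-t}.$$
By (11),
$$(1-y)\big[1-2t\alpha(1-y)\big]\ge(1-\alpha)\big(1-(1+\alpha)y\big)+\alpha\epsilon_1\ge\tfrac12(1-\alpha)^2+\alpha\epsilon_1.$$
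Therefore $\dot J/J\ge\min\{1/8,\epsilon_1/2\}=:2\delta$.

It remains to bound the second derivative. Along the path, the first two derivatives of $e,w,p$ in $\log\lambda$ are bounded by an absolute constant times the functions themselves. The numerator of (2) is at least $\sigma_0$. Its denominator is at least $\sigma_0/\tau_0$ at $\lambda=1$ and falls by at most $\lambda-1$. So $\log J_\lambda$ has a second derivative bounded uniformly in $z$ and $q$, for $\lambda\le1+\sigma_0/(2\tau_0)$. Taylor's theorem supplies $\lambda_0$. □

## E Proof of Theorem 3

### E.1 The Lower Bound

Fix a penalty at $q$, with triple $(\kappa,\xi,\tau)$. The map $J\mapsto SR^2$ in (4) is increasing, strictly concave, and zero at zero. It therefore suffices to prove $J_*(\tilde q)\ge\frac{16}{25}J$. Put
$$t_0=\frac p\eta,\qquad\gamma=\lambda t_0,\qquad\alpha=\frac we,\qquad k=\frac e{t_0V},$$
$$\Delta(t)=1+k(\alpha-2t),\qquad\varphi(t)=\frac{t(1-t)}{\Delta(t)}.$$
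Identity (10) gives $J=Vk^2\varphi(t_0)$. By (6),
$$V>\tilde m\ge\lambda e/\alpha=V\gamma k/\alpha. \tag{12}$$
In particular $\alpha>\gamma k$, so
$$\Delta(t)>1-t+t(1-k)^2\ge0\qquad\text{for }0\le t\le\min\{\gamma,1\}. \tag{13}$$

*Step 1: keep $\kappa$ and $\xi$ fixed.* If $\gamma<1$, recomputing $\tau$ from (2) at size $\tilde q$ gives an admissible triple. This leaves $k$ and $\alpha$ unchanged and replaces $t_0$ by $\gamma$. Hence
$$J_*(\tilde q)\ge Vk^2\varphi(\gamma). \tag{14}$$
Suppose $\gamma\le4/5$. Then $\gamma(1-\gamma)\ge\frac{16}{25}t_0(1-t_0)$, because either $\gamma\le1/2$ or $\gamma(1-\gamma)\ge4/25$. Since $\Delta$ is decreasing, (14) proves the claim.

Assume from now on that $\gamma>4/5$. Let $t$ maximize $\varphi$ on $[t_0,\min\{\gamma,1\}]$. Then $t<1$. If $t=\gamma$, then (14) gives $J_*(\tilde q)\ge J$. Otherwise $\varphi'(t)\le0$, that is,
$$(2t-1)\Delta(t)\ge2kt(1-t). \tag{15}$$
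In particular $t>1/2$. It remains to show that $J_*(\tilde q)\ge\frac{16}{25}Vk^2\varphi(t)$.

*Step 2: two bounds on $\varphi(t)$.* We claim that
$$\varphi(t)\le\frac58\qquad\text{and}\qquad\varphi(t)\le\frac1{4\alpha^2-2tk\alpha}. \tag{16}$$
If $k\ge\frac45(2t-1)$, the first bound follows from (15). Otherwise $1-k>(1+8(1-t))/5$, so $(1-k)^2\ge1-t$. Then (13) gives $\varphi(t)\le t/(1+t)\le1/2$.

The second bound says that $\Delta(t)\ge t(1-t)(4\alpha^2-2tk\alpha)$. For fixed $t$ and $\alpha$, this inequality is affine in $k$. With $v=2t-1$ and $Q=2t^2-\alpha v>0$, condition (15) reads $k\le v/Q$. So it is enough to check $k=0$, where the inequality is clear, and $k=v/Q$. At the latter point $\Delta(t)=2t(1-t)/Q$, and we need
$$0\le1+t\alpha v-2\alpha^2Q=1-\alpha^2+\tfrac12\alpha v(2\alpha-1)(2\alpha-1-v).$$
The last term is nonnegative if $\alpha\le1/2$, and at least $-(1-\alpha)$ otherwise. This proves (16).

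*Step 3: increase $\kappa$.* Since $\tilde p(\kappa)=\gamma\eta>\eta/2$, there is a $\kappa_1>\kappa$ with $\tilde p(\kappa_1)=\eta/2$.

Suppose $\tilde d(\kappa_1)\ge D(\xi)$. Then $(\kappa_1,\xi)$, with $\tau$ recomputed from (2), is admissible at $\tilde q$. It has $\tilde\ell=V-2(\tilde e-\tilde w)\le V$. Lemma 3 gives $\tilde e^2\ge\lambda(e^2/p)\,\eta/2=\gamma k^2V^2/2$. By the first bound in (16),
$$J_*(\tilde q)\ge\tfrac25Vk^2\ge\tfrac{16}{25}Vk^2\varphi(t).$$

Suppose instead that $\tilde d(\kappa_1)<D(\xi)$. Since $D<\eta$, the ratio $\tilde p/\tilde d$ exceeds $1/2$ at $\kappa_1$. It tends to zero at infinity, so it equals $1/2$ at some $\kappa_2>\kappa_1$. Consider the penalty at $\tilde q$ with pair $(\kappa_2,\xi_2)$, and evaluate all tilded functions there. We have $\xi_2<\xi$, so $\sigma(\xi_2)\le\sigma(\xi)$. Also $\eta(\xi_2)-\tilde p\ge\tilde d-\tilde p=\tilde p$.

By (6) and $\tilde d=2\tilde p$, we have $2(\tilde e-\tilde w)=\tilde m-\tilde e$. Therefore
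$$\tilde\ell\le V-2(\tilde e-\tilde w)=V-\tilde m+\tilde e.$$
The same identity turns $\tilde e^2\le\tilde m\tilde w$ into $(2\tilde e-\tilde m)(\tilde m-\tilde e)\ge0$, so $\tilde e\ge\tilde m/2$. Now (12), $t\le\gamma$, and the second bound in (16) give
$$J_*(\tilde q)\ge\frac{\tilde e^2}{V-\tilde m+\tilde e}\ge\frac{\tilde m^2}{4V-2\tilde m}\ge\frac{V\gamma^2k^2}{4\alpha^2-2\gamma k\alpha}\ge\frac{16}{25}Vk^2\varphi(t).$$

### E.2 Sharpness

Let $L$ be a large integer. Let $\Sigma$ have eigenvalues $s_i=L2^i$ for $i=1,\dots,L$, each with multiplicity $L$. Then $h\le1/L$ and $\sigma\le1/L$.

We first show that
$$\eta(\xi)\le D(\xi)+72/L\qquad\text{for all }\xi>0. \tag{17}$$
Put $v_i=\xi s_i/(1+\xi s_i)$ and $A_j=\sum_iv_i^j$. Then $LD=A_1$ and $L\eta=A_1^2/A_2$. If $\xi s_L\le1$, then $A_1\le2\xi s_L\le4v_L$, so $L\eta\le16$. Otherwise $A_2\ge1/4$. Since $A_1-A_2\le\sum_i\min\{\xi s_i,1/(\xi s_i)\}\le4$, we get $L\eta\le A_2+8+16/A_2\le A_1+72$. This proves (17).

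Take $\epsilon=L^{-3}$, $\mu=(\delta_1+L\delta_\epsilon)/(L+1)$, and $c=L(L+1)$, and choose $b_*$ so that $r_0=1$. A diagonal $\Psi$ with periodic entries makes the signals mixed. Write $u_x=x/(x+\kappa)$. For $q=\gamma/L$ with $\gamma\le1$,
$$d=\gamma(u_1+Lu_\epsilon),\qquad p=\gamma(u_1^2+Lu_\epsilon^2),\qquad w\le e=q\,\frac{u_1+L\epsilon u_\epsilon}{1+L\epsilon}\le qu_1.$$
As $L\to\infty$, the numerator of (2) tends to one, uniformly over penalties.

For $\gamma=1/2$, choose $\kappa=(L-1)\epsilon$. Then $d=(u_1+1)/2<1$, so this is a valid penalty. We have $d\to1$, $\eta\to1$, $p\to1/2$, $\ell\to1$, and $Le\to1/2$. Hence $L^2J\to1/4$.

For $\gamma=4/5$, every penalty satisfies $L^2J\le L^2e^2/(\tau p)\le(1+o(1))\gamma(\eta-p)$. There are two cases, with uniform error terms:

- If $\kappa\le1/L$, then $u_1\to1$, so $\eta-p\le1-\gamma+o(1)$.
- If $\kappa>1/L$, then $Lu_\epsilon\le1/L$, so (17) gives $\eta-p\le\gamma u_1(1-u_1)+o(1)\le\gamma/4+o(1)$.

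Both bounds equal $1/5+o(1)$, so $L^2J_*\le4/25+o(1)$. By (4),
$$\limsup_{L\to\infty}\frac{SR_*(4/(5L))}{SR_*(1/(2L))}\le\sqrt{\frac{4/25}{1/4}}=\frac45.\qquad\square$$

## F Proof of Theorem 4

The following equivalence is known from orthogonal sketching (LeJeune et al., 2024). We derive it from Lemma 1.

**Lemma 5** *Suppose signals are rotationally invariant. Put $u=x/(x+\bar\kappa)$ and $f(\bar\kappa)=\int u\,d\mu$. Then*
$$d=c\int u\,d\mu,\qquad e=b_*\int xu\,d\mu,\qquad\text{where}\quad\kappa=\bar\kappa\,\frac{q-f}{1-f}.$$
*The last relation is an increasing bijection from $\{\bar\kappa:f(\bar\kappa)<q\}$ onto $(0,\infty)$.*

**Proof.** The bijection claim holds because $f$ decreases from $1$ to $0$. The case $q=1$ is immediate, so let $q<1$. After a rotation, $\Psi=\Lambda$ and $\Gamma$ is a uniformly random isometry. Put $B=\Psi+\kappa I$. Then
$$U=\Psi^{1/2}B^{-1/2}\,\Pi\,B^{-1/2}\Psi^{1/2},$$
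where $\Pi$ is the orthogonal projection onto the range of $B^{1/2}\Gamma$.

We may realize the range of $\Gamma$ as that of $W_0=YY^\top/P_1$, with $Y$ a $P\times P_1$ standard Gaussian matrix. The smallest nonzero eigenvalue of $W_0$ tends to $(q^{-1/2}-1)^2>0$ (Bai and Yin, 1993). So, with probability tending to one, $I-\Pi$ is within $O(\epsilon)$ in norm of
$$\epsilon B^{-1/2}(W_0+\epsilon B^{-1})^{-1}B^{-1/2}.$$
By Lemma 1 with one asset, this matrix is $\simeq\zeta(B+\zeta I)^{-1}$ for a deterministic scalar $\zeta>0$. Let $P\to\infty$ and then $\epsilon\to0$. Taking traces shows that $\zeta$ tends to the unique root of
$$\int\frac{\zeta}{x+\kappa+\zeta}\,d\mu=1-q.$$
With $\bar\kappa=\kappa+\zeta$, we obtain $U\simeq\Psi(\Psi+\bar\kappa I)^{-1}$ and $(1-\kappa/\bar\kappa)(1-f)=1-q$. □

By (5) and Lemma 5,
$$p=c\int\big[u-\chi u(1-u)\big]d\mu,\qquad w=b_*\int x\big[u-\chi u(1-u)\big]d\mu,$$
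where
$$\frac1\chi=\frac{\partial\log\kappa}{\partial\log\bar\kappa}=1+\Big(\frac1{q-f}-\frac1{1-f}\Big)\int u(1-u)\,d\mu.$$
Given a penalty at $q$, choose the penalty at $\tilde q$ with the same $\bar\kappa$. Then $d$, $e$, and $\xi$ are unchanged, while $\chi$ rises strictly. Hence $\tilde p<p$ and $\tilde w<w$.

The ratios $\tilde p/p$ and $\tilde w/w$ are continuous in $\bar\kappa$. They remain below one at the endpoint $f=q$, where $\chi=0<\tilde\chi$. They also have limits below one as $\bar\kappa\to\infty$. Indeed, with $\psi_j=\int x^jd\mu$,
$$\bar\kappa^2p\to c\big[\psi_2+(q^{-1}-1)\psi_1^2\big],\qquad\bar\kappa^2w\to b_*\big[\psi_3+(q^{-1}-1)\psi_1\psi_2\big].$$
So both ratios are bounded by some $\vartheta<1$. By (2), $\tilde\tau\le\tau$, and hence $\tilde\ell\le\vartheta\ell$. This is the first assertion, and it gives $J_*(\tilde q)\ge J_*(q)/\vartheta$.

Finally, $g_*(q)>0$, because $e$ has order $1/\bar\kappa$ and $\ell=O(\bar\kappa^{-2})$ as $\bar\kappa\to\infty$. If $g>0$, Cauchy–Schwarz gives $\ell\ge e^2/r_0\ge g^2/(4r_0)$. Since $\tilde g\ge g+(1-\vartheta)\ell$,
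$$g_*(\tilde q)\ge g_*(q)+\frac{1-\vartheta}{4r_0}\,g_*(q)^2>g_*(q).$$
Formula (4) completes the proof. □
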